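# Minimax Rates under Opposite Curvatures in Multivariate Local Linear Smoothing

Claude

*Autonomous unpublished manuscript*

We study bounded regression functions of $d$ variables whose Hessian has, at every point, $p\ge1$ positive and $q\ge1$ negative eigenvalues within a factor $\kappa$ of its norm. For such functions a bandwidth matrix from a compact set cancels the leading bias of the local linear smoother. We consider the minimax integrated squared error on an interior ball, with Gaussian errors and a design density bounded above and below. If $p+q=d$ and $\kappa>1$, the rate is $n^{-4/(d+4)}$, with no bound on any derivative. If $p+q<d$, the shape constraint improves the rate exponent of a Hölder–Zygmund class of order $0<\beta<2$ by an amount of exact order $\kappa^{-(d-\max(p,q))}$ as $\kappa\to\infty$. For $p=q=1$ and $d\ge3$ the same holds for merely bounded functions. This also gives the order, $\kappa^{1-d}$, of the optimal interior $W^{s,1}$ smoothness for nondivergence elliptic equations of large ellipticity ratio $\kappa$ in dimension $d\ge3$.

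AMS subject classifications: primary 62G08; secondary 62C20, 35J15.

Key words and phrases: bandwidth matrix; local linear smoother; minimax rate; saddle function; shape constraint; uniform ellipticity.

## 1. INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, with $X\in\mathbb R^d$, $d\ge2$, and regression function $m$. The local linear smoother with bandwidth matrix $H$ has a leading bias proportional to
$$\operatorname{trace}\{H^T\mathscr H_m(x)H\},\tag{1.1}$$
where $\mathscr H_m$ is the Hessian (Ruppert and Wand [14]). When the Hessian has eigenvalues of both signs, $H$ can be chosen so that (1.1) vanishes.

This was observed by Terrell and Scott [16] for densities, and by Müller and Prewitt [12] for diagonal bandwidths. Cristóbal and Alcalá [5] treated full matrices. They proved that a consistently estimated matrix in a compact set performs as well as its target.

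Those results concern one smooth function at one point. They leave open how much the presence of opposite curvatures helps in estimating the surface. For curvatures of a single sign the answer is known: Lipschitz convex functions can be estimated at the rate $n^{-4/(d+4)}$ of twice differentiable ones (see Bronshtein [2] and Kur and Putterman [8]). We know of no corresponding result for saddle shapes.

We show that the answer depends on whether the shape constraint leaves a direction free. If all $d$ curvatures are comparable, with a fixed number of each sign, the constraint is worth two derivatives. If only $p+q<d$ of them are controlled, up to a large factor $\kappa$, it is worth almost nothing, and we find the order of what remains.

In particular, suppose only that $m$ is bounded and that (1.1) can be cancelled at each point with $HH^T$ of condition number at most $\kappa$. The minimax exponent is then $2/3$ in the plane for every $\kappa>1$. In dimension $d\ge3$ it is of order $\kappa^{1-d}$ for large $\kappa$.

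The upper bounds adapt known estimates: the Caccioppoli inequality for quasiregular maps (Iwaniec and Martin [7]), and Mooney's proof [11] of Lin's Hessian estimate [10]. The main work lies in the lower bounds.

The closest result is that of Le, Sun, and Tran [9]. They showed that the interior $W^{1,1}$ estimate fails for three-dimensional elliptic equations of ratio $2^{81}$. Their cycle multiplies a saddle Hessian by $G$ at a scale of order $G^{-1/2}$, and Lemma 3.1 uses the same scaling. They keep a fixed fraction of the volume in each cycle, whereas we must keep all but the smallest possible order. Repeated rank-one splitting is standard in convex integration (Astala, Faraco, and Székelyhidi [1]). Splittings stopped according to the signs of the entries appear in Chen, Trudinger, and Wang [4]. Nascimento and Teixeira [13] study the related Hessian exponent for supersolutions.

Every such cycle loses a constant factor in amplitude, which is too much when no smoothness is assumed. For that case we give a second construction, based on two disjoint networks of segments.

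Section 2 defines the classes and gives the risk of the local linear smoother. Section 3 states the minimax theorems and the lemmas behind them. Section 4 contains the proofs.

## 2. SADDLE CLASSES AND LOCAL LINEAR ESTIMATION

Fix $p,q\ge1$ with $p+q\le d$, and put
$$\nu=d-\max(p,q).$$
A symmetric matrix is *$t$-balanced* if it has at least $p$ eigenvalues $\ge t$ and at least $q$ eigenvalues $\le-t$. Let $\mathscr S_\kappa$ be the set of matrices $A$ that are $(\|A\|/\kappa)$-balanced, where $\|\cdot\|$ is the operator norm. We write $B_r$ for the ball of radius $r$ about the origin.

Concerning the kernel:

(W.1) $K$ is bounded, nonnegative, supported in $B_1$, and bounded away from zero near the origin.

Concerning the data:

(D.1) $X$ has a density on $B_2$ lying between two positive constants, and $Y-m(X)$ is standard normal and independent of $X$.

Concerning the regression function:

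(R.1) $m\in C^2(B_2)$, $|m|\le1$, and $\mathscr H_m(x)\in\mathscr S_\kappa$ for all $x\in B_2$.

(R.2) On every ball of radius $h$ in $B_2$, $m$ is uniformly within $h^\beta$ of an affine function.

Here $0\le\beta<2$. For $\beta>0$, (R.2) is the Hölder–Zygmund condition of order $\beta$. For $\beta=0$ it adds nothing to (R.1). The size of the Hessian is not restricted. Let $\mathscr M$ be the class defined by (R.1)–(R.2), and let
$$R_n=\inf_{\tilde m}\sup_{m\in\mathscr M}\mathrm E\int_{B_1}(\tilde m-m)^2 .$$

Two cases are of special interest.

- *Case* $p=q=1$. If (1.1) vanishes for some $H$ with $HH^T$ of condition number at most $\kappa$, then $\mathscr H_m(x)\in\mathscr S_{d\kappa}$. Conversely, if $\mathscr H_m(x)\in\mathscr S_\kappa$, such an $H$ exists with condition number at most $d\kappa$. Both facts follow by comparing the sums of the positive and negative eigenvalues. Hence every member of $\mathscr M$, for any $p,q$, solves a uniformly elliptic equation $\operatorname{trace}(A(x)\mathscr H_m)=0$.

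- *Case* $p+q=d$. All curvatures are comparable. The particular matrix constructed in [5, Lemma 2.2] from the reciprocals of all the eigenvalues then has bounded condition number.

Constants $c,C>0$ depend only on $d$. Constants $c_\kappa,C_\kappa>0$ may also depend on $\kappa$, $\beta$, the kernel and the design bounds. They never depend on $n$, $m$ or the number of steps in a construction.

**Lemma 2.1.** *If $p+q=d$ and* (R.1) *holds, then $\int_{B_{3/2}}\|\mathscr H_m\|^d\le C_\kappa$.*

**Lemma 2.2.** *Assume* (R.1), *and put $\varepsilon=4^{-d}\kappa^{-\nu}$. For each $t\ge5$ and all $x\in B_1$ outside a set of measure $Ct^{-\varepsilon}$,*
$$|m(y)-m(x)-\nabla m(x)^T(y-x)|\le C_\kappa t|y-x|^2\qquad(|y-x|\le\tfrac14).$$

Let $\hat m_h$ be the local linear smoother with $H=hI$, truncated to $[-1,1]$ and set to zero when it is undefined.

**Theorem 2.1.** *Assume* (W.1) *and* (D.1). *Put $s=2$ if $p+q=d$, and $s=\beta+(2-\beta)\varepsilon/4$ otherwise. For $h=n^{-1/(2s+d)}$ and large $n$,*
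$$\sup_{m\in\mathscr M}\mathrm E\int_{B_1}(\hat m_h-m)^2\le C_\kappa n^{-2s/(2s+d)}.$$

## 3. MINIMAX RATES

Assume (D.1) throughout. Without the shape constraint, the exponent under (R.2) is $2\beta/(2\beta+d)$ (Stone [15]).

**Theorem 3.1.** (i) *If $p+q=d$, $\kappa>1$ and $0\le\beta<2$, then*
$$c_\kappa n^{-4/(d+4)}\le R_n\le C_\kappa n^{-4/(d+4)}.$$

(ii) *If $p+q<d$ and $0<\beta<2$, there are positive $c_\beta,C_\beta,\kappa_0$, depending only on $d$ and $\beta$, such that for $\kappa\ge\kappa_0$ and all $n$,*
$$c_\kappa\, n^{-2\beta/(2\beta+d)-C_\beta\kappa^{-\nu}}\le R_n\le C_\kappa\, n^{-2\beta/(2\beta+d)-c_\beta\kappa^{-\nu}}.$$

**Theorem 3.2.** *Let $d\ge3$, $p=q=1$ and $\beta=0$. For $\kappa\ge\kappa_0(d)$ and all $n$,*
$$c_\kappa\,n^{-C\kappa^{1-d}}\le R_n\le C_\kappa\,n^{-c\kappa^{1-d}}.$$
*The lower bound holds already for smooth functions whose bias* (1.1) *is cancelled by diagonal matrices.*

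All the upper bounds are attained by the smoother of Theorem 2.1. Thus no bandwidth matrix selector, and no other estimator, improves the order of the gain in the exponent.

The class with $\beta=0$ contains all the others. Letting $\beta\downarrow0$ in (ii) shows that, for bounded functions and any $p+q<d$, the exponent tends to zero as $\kappa\to\infty$. When $\beta=0$ and $\max(p,q)\ge2$, we do not determine its order.

**Corollary 3.1.** *Let $d\ge3$ and $\kappa\ge\kappa_0(d)$. Consider the estimate*
$$\|u\|_{W^{s,1}(B_1)}\le C(d,\kappa,s)\|u\|_{L^\infty(B_2)}$$
*for smooth solutions of $\operatorname{trace}(A(x)\mathscr H_u)=0$ with smooth $I\le A\le\kappa I$. It holds for $0<s<c\kappa^{1-d}$ and fails for $C\kappa^{1-d}<s<1$.*

### *Amplification of a Saddle*

Put $C_0=18d$. Let $Q$ be a cube of any orientation. We call $(Q,t)$ a *cell* for $u$ if $\|\mathscr H_u-A\|\le t/4$ on $Q$ for some constant matrix $A$ that is diagonal in the axes of $Q$, is $t$-balanced, and has $\|A\|\le C_0t$.

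**Lemma 3.1.** *Let $p+q<d$, let $G\ge C_0$ be a power of $4$, and let $\kappa\ge\kappa_0(d,G)$. Suppose that $(Q,t)$ is a cell of side $r$ for $u$. There is $\varphi\in C_c^\infty(\operatorname{int}Q)$ with $\|\mathscr H_\varphi\|\le C_\kappa t$ and $\mathscr H_{u+\varphi}\in\mathscr S_\kappa$ on $Q$. Moreover, $Q$ contains nonoverlapping cells $(Q',t')$ for $u+\varphi$, with sides $c_\kappa r\le r'\le r/2$ and levels $Gt\le t'\le C_\kappa t$, such that*
$$\sum|Q'|\ge(1-C_G\kappa^{-\nu})|Q|,\qquad \sum|Q'|\log(r/r')\le(\tfrac12\log G+C)|Q|.$$
*Here $C_G$ depends only on $d$ and $G$.*

### *Barriers for Bounded Functions*

Subscripts on functions denote partial derivatives. Call $v$ an *$L$-supersolution* if at almost every point there are an index $i$ and a number $b\ge0$ with $v_{ii}\le-b$ and $v_{kk}\le Lb$ for all $k$. In the next two lemmas, $d\ge3$, $\kappa\ge\kappa_0(d)$, and $J\ge1$ is an integer.

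**Lemma 3.2.** *There is a smooth $w=-|x|^2/2+w^0$, with $0\le w^0\le J\kappa^C$ and $w^0$ supported in $[0,1]^d$, such that $\mu=-\min_kw_{kk}$ satisfies*
$$\mu\ge\kappa^{-C},\qquad \max_kw_{kk}\le\kappa\mu,\qquad |D^iw^0|\le\kappa^C\mu^{i/2}\quad(1\le i\le4).$$
*The set $E=\{x\in[0,1]^d:\mu\ge\kappa^{-C}4^J\}$ has measure at least $\frac12\exp(-CJ\kappa^{1-d})$.*

**Lemma 3.3.** *Put $R=2\sqrt d$ and $b=\frac12\exp(-J\kappa^{-d})$. There are finitely many disjoint balls $B^z\subset B_R$, of radii at most $2^{-J}$ and total volume at least $c\exp(-CJ\kappa^{1-d})$, with the following property. For any signs $\sigma_z$, there are functions $\underline u<\overline u$ on $B_{3R}$, bounded by $C_\kappa$, such that*

(i) *$\overline u$ and $-\underline u$ are locally semiconcave $C\kappa$-supersolutions;*

(ii) *$\overline u\le-b$ on $B^z$ if $\sigma_z=-1$, and $\underline u\ge b$ on $B^z$ if $\sigma_z=1$.*

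**Lemma 3.4.** *Let $L\ge1$. Let $\overline u$ and $-\underline u$ be semiconcave $L$-supersolutions near a closed ball, with $\underline u<\overline u$. For every $e>0$ there are smooth functions $u$ and $1\le a_k\le dL$ in the open ball with $\sum_ka_ku_{kk}=0$ and $\underline u-e\le u\le\overline u+e$.*

## 4. AUXILIARY RESULTS AND PROOFS

### *Results Involving the Upper Bounds*

*Proof of Lemma 2.1.* Take a smooth cutoff $\zeta$ supported in $B_2$ and equal to one on $B_{3/2}$. Put $U=\|\zeta^2\mathscr H_m\|_{L^d}$ and $V=\|\zeta\nabla m\|_{L^d}$.

The Hessian of $\zeta^2m$ differs from $\zeta^2\mathscr H_m$ by at most $C(1+\zeta|\nabla m|)$, and its determinant has integral zero. Since $(-1)^q\det\mathscr H_m\ge(\|\mathscr H_m\|/\kappa)^d$, expansion of the determinant gives $U\le C_\kappa(1+V)$. Also
$$V^d=-\int m\operatorname{div}(\zeta^d|\nabla m|^{d-2}\nabla m)\le C(V^{d-2}U+V^{d-1}).$$
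The two inequalities bound $U$. ∎

*Proof of Lemma 2.2.* We follow the method of [11]. Replacing $m$ by $-m$ if necessary, assume $q\ge p$. Let $P=11/2-2|x|^2$, and put $u=\min(m,P)$ in $B_2$ and $u=P$ outside. Then $u$ is locally semiconcave and equals $m$ on $B_{3/2}$.

Let $u_t=u+t|x|^2/2$, and let $F_t$ be the set where $u_t$ exceeds its convex envelope. These sets decrease in $t$, and $|F_5|\le C$. Outside $F_t$, the function $u$ is differentiable.

Take $x\in F_t$ and a subgradient $\xi$ of the envelope at $x$. Let $y$ minimize $u_{2t}(y)-(\xi+tx)^Ty$. Then $y\notin F_{2t}$ and $\nabla u_t(y)=\xi-t(y-x)$. If $y\notin F_t$, monotonicity of subgradients would force $y=x$. Hence $y\in F_t\setminus F_{2t}$.

Monotonicity also makes the map $\xi+tx\mapsto x$ Lipschitz with constant $1/t$. Therefore
$$t^d|F_t|\le|\nabla u_{2t}(F_t\setminus F_{2t})|.$$
Outside $F_{2t}$, whichever of $m,P$ equals $u$ has the same gradient as $u$ and has Hessian at least $-2tI$. If it is $m$, then $q$ eigenvalues are nonpositive and $\|\mathscr H_m\|\le2\kappa t$. In either case the Jacobian is at most $(2t)^q(4\kappa t)^{d-q}\le t^d/\varepsilon$. The area formula gives $|F_{2t}|\le(1-\varepsilon)|F_t|$, so $|F_t|\le Ct^{-\varepsilon}$.

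For $x\in B_1\setminus F_t$, the function
$$v(y)=m(y)-m(x)-\nabla m(x)^T(y-x)+t|y-x|^2/2$$
is nonnegative for $|y-x|<1/2$ and vanishes at $x$. It solves a uniformly elliptic equation with right-hand side bounded by $C_\kappa t$. The Harnack inequality [3, Theorem 4.3] gives $v(y)\le C_\kappa t|y-x|^2$ for $|y-x|\le1/4$. ∎

*Proof of Theorem 2.1.* Fix $x\in B_1$. Except with probability $C_\kappa\exp(-c_\kappa nh^d)$, the normalized local design matrix has a bounded inverse and the window contains $O(nh^d)$ observations. The weights are then $O((nh^d)^{-1})$ and reproduce affine functions. Thus, for any affine $L$,
$$\mathrm E(\hat m_h-m)^2(x)\le C_\kappa\Big\{\frac1{nh^d}+(m-L)^2(x)+h^{-d}\int_{|y-x|\le h}(m-L)^2\Big\}.$$

If $p+q=d$, let $L$ be the tangent function at $x$. By Taylor's formula and Lemma 2.1, the last term has integral $O(h^4)$ over $B_1$.

Otherwise, apply Lemma 2.2 with $t=h^{-(2-\beta)/2}$, and use (R.2) on the exceptional set. The bias terms have integral at most $C_\kappa(t^2h^4+h^{2\beta}t^{-\varepsilon})\le C_\kappa h^{2s}$. ∎

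### *Results Involving the Amplification of a Saddle*

**Lemma 4.1.** *Let $T\ge2$ and fix a direction $k$. There is $\varphi\in C_c^\infty((0,1)^d)$ with*
$$\mathscr H_\varphi=\psi\,e_ke_k^T+\mathcal E,\qquad-1\le\psi\le T,\qquad\|\mathcal E\|\le\frac1{32d},\qquad|D^3\varphi|\le CT^3.$$
*The unit cube splits into good and residual dyadic cubes of side at least $cT^{-2}$. The residual cubes have total volume at most $C/T$. On good cubes $\psi=-1$, and their sides $r_Q$ satisfy $\sum|Q|\log(1/r_Q)\le C$.*

*Proof.* Take a smooth $1$-periodic $0\le\omega\le T$ with mean one and $|\omega'|\le CT^2$, supported within $1/T$ of the integers. Let $\vartheta$ be periodic with mean zero and $\vartheta''=\omega-1$. Then $|\vartheta|,|\vartheta'|\le1$.

Choose $j_0$ with $2^{-j_0}\asymp1/T$. Take smooth $\chi_j\ge0$, $1\le j\le j_0$, with $|D^i\chi_j|\le C2^{ij}$ and $\sum\chi_j\le1$. We require $\chi_j$ to be supported at distance comparable to $2^{-j}$ from the boundary, and $\sum\chi_j=1$ at distance at least $2^{-j_0}$. Put
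$$\varphi=\sum_j\chi_j(x)\,r_j^2\,\vartheta(x_k/r_j),\qquad r_j=c2^{-j}.$$
For small $c$ this has the stated form, with $\psi=\sum\chi_j\{\omega(x_k/r_j)-1\}$.

Let $N$ consist of the boundary layer of width $2^{-j_0}$ and the sets $\operatorname{supp}\chi_j\cap\{\operatorname{dist}(x_k,r_j\mathbb Z)\le r_j/T\}$. Outside $N$ we have $\psi=-1$.

Consider the $\lambda$-neighborhood of $N$ in the cube. An index with $r_j\ge\lambda$ contributes volume at most $C(2^{-j}/T+\lambda)$. The remaining indices together contribute at most $C\lambda$. The total is at most $C(T^{-1}+\lambda^{1/2})$.

Take as good cubes the maximal dyadic cubes of side at least $T^{-2}$ that miss $N$. The uncovered volume is at most $C/T$. Good cubes of side at most $\lambda$ have total volume at most $C\lambda^{1/2}$, which gives the last assertion. ∎

*Proof of Lemma 3.1.* Normalize $r=t=1$, and put $\Lambda=\kappa/8$. It suffices to treat $\mathscr H_u=A$ and to arrange two properties:

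(a) at each point the new Hessian is $\tau$-balanced, with norm at most $3\Lambda\tau$, for some $\tau\ge1/2$;

(b) the error on each new cell is at most $t'/8$.

By Weyl's inequality, restoring the original error of size $1/4$ then gives the lemma.

*Step 1: the main part of the volume.* Choose $q$ diagonal entries of $A$ that are $\le-1$ and $p$ that are $\ge1$, and call their indices witnesses. Let $k_1$ be an index that is not a witness. Let $k_2,\dots,k_{q+1}$ be the negative witnesses, and let $k_{q+2},\dots,k_{q+p}$ be all but one of the positive witnesses.

At stage $i=1,\dots,p+q$ we change entry $k_i$ to $\sigma_iG$, where $\sigma_i=-1$ for $i\le q$ and $\sigma_i=1$ afterwards. The entry then becomes a witness of that sign. During each stage there are $q$ negative and $p$ positive witnesses other than $k_i$.

Let $D_i$ be diagonal, with entries $G^{1/2}$ at $k_1,\dots,k_i$ and $1$ elsewhere, and let $D_0=I$. Stage $i$ starts from boxes that are translates of $\rho D_{i-1}^{-1}[0,1]^d$, with various $\rho$. Cut each into $G^{1/2}$ translates of $\rho D_i^{-1}[0,1]^d$. On each of these add
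$$a\rho^2\varphi\{D_i(x-x_0)/\rho\},\qquad a=-\sigma_i+A_{k_ik_i}/G,$$
where $x_0$ is its corner and $\varphi$ comes from Lemma 4.1 with $k=k_i$ and $T=\Lambda/(4G)$. Note that $|a|\le2$. The images of good cubes pass to the next stage.

Multiply the Hessian on both sides by $D_i^{-1}$. The witnesses then have absolute value at least one, and the accumulated errors have norm at most $1/16$. Since $D_i\ge I$, the minimax principle shows that the Hessian is $(15/16)$-balanced. It is also the sum of a matrix of norm at most $CG$ and a rank-one matrix of norm at most $\Lambda/2$. This proves (a) for Step 1.

After the last stage, cut the boxes into cubes of side $\rho G^{-1/2}$. They are cells with $t'=G$ and error at most $G/16$. Their contribution to the logarithmic sum is at most $\frac12\log G+C$.

*Step 2: the residual boxes.* These have total volume at most $C_G/\kappa$. Their sides are at least $\kappa^{-C}$, and third derivatives on them are at most $\kappa^C$. After discarding volume $\kappa^{-d}$, we can fill them with rotated cubes of side $\kappa^{-C}$ on each of which the Hessian is within $1/\kappa$ of a constant diagonal matrix.

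Write the diagonal of that matrix as $x^0\in\mathbb R^d$, and put $t_j=\frac34\,2^j$. Then $x^0$ is $t_0$-balanced and $\max|x_k^0|\le\Lambda t_0$. All but one of its entries are at most $CG$ in absolute value.

We first describe a martingale starting at $x^0$. To *split* an entry into two values means to replace it randomly by one of them, preserving its mean. Round $j$ starts with a $t_j$-balanced vector bounded by $\Lambda t_j$, and has two halves.

- While fewer than $q$ entries are $\le-2t_j$, split the $(q+1)$th smallest entry into $-2t_j$ and $\Lambda t_j$. If it already equals $\Lambda t_j$, stop and declare failure.
- Then, while fewer than $p$ entries are $\ge2t_j$, split the $(p+1)$th largest entry into $2t_j$ and $-\Lambda t_j$. If it already equals $-\Lambda t_j$, stop and declare failure.

Because $p+q<d$, the entry being split is never among the $q$ smallest or the $p$ largest. So the vector stays $t_j$-balanced along every splitting segment, and is $t_{j+1}$-balanced at the end of a completed round. Each entry is split at most twice per round. At a failure, at least $\nu$ entries have absolute value $\Lambda t_j$.

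A split in round $j$ increases the conditional mean of $|x_k|$ by at most $4t_j$. Through round $j$, the possible increases for one entry sum to at most $16t_j$. Let $a_k$ be the unused part of this allowance. For any index set $S$, the product $\prod_{k\in S}(|x_k|+a_k)$ is a supermartingale. Hence, when we stop by the end of round $j$,
$$\mathrm E\prod_{k\in S}|x_k|\le\prod_{k\in S}(|x_k^0|+16t_j).\tag{4.1}$$
Summing over $|S|=\nu$ bounds the probability of failure in round $j$ by $C_G\Lambda^{-\nu}(\Lambda2^{-j}+1)$.

Inspect the vector after each block of $\lceil\log_2\Lambda\rceil$ rounds. Stop with success if $\max|x_k|\le C_0t'$, where $t'$ is the current level. Apply (4.1) to single entries, conditionally on the start of the block. It gives $\mathrm E|x_k|\le9t'$, so each block ends the process with conditional probability at least $1/2$.

Discard whatever remains after $O(\log\kappa)$ blocks; this has probability at most $\kappa^{-d}$. There are $O(\log^2\kappa)$ splits in all, and success has probability at least $1-C_G\kappa^{1-\nu}$. Every successful level satisfies $t'\ge\Lambda t_0\ge G$.

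*Step 3: realizing the splits.* Put $\delta=\kappa^{-d-1}$. For a split in direction $k$, take the periodic step function whose values are the two increments and whose interval lengths are their probabilities. Mollify it at scale $\delta$, and write the result as $\vartheta''$ with $\vartheta$ periodic of mean zero.

On the current cube, rescaled to unit size, add $\chi(x)\lambda^{-2}\vartheta(\lambda x_k)$. Here $\chi$ is a cutoff equal to one outside the boundary layer of width $\delta$, and $\lambda$ is an integer of order $\kappa^C$. The added Hessian stays within $t_j/10$ of the segment joining the increments, which gives (a).

Retain the subcubes of a grid of mesh $\kappa^{-C}$ on which $\chi=1$ and $\vartheta''$ equals one of the increments. There the increment is exact, so errors do not accumulate and (b) holds. Each outcome receives at most its probability, and the discarded fraction is $O(\delta)$.

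The total volume lost in Steps 2 and 3 is at most $C_G\kappa^{-\nu}$. The successful cubes have sides at least $\exp(-C\log^3\kappa)$. They contribute at most $C_G\kappa^{-1}\log^3\kappa\le1$ to the logarithmic sum. ∎

*Proof of Theorem 3.1.* The upper bounds follow from Theorem 2.1.

For the lower bound in (i), start from a small multiple of a quadratic form with $p$ eigenvalues $1$ and $q$ eigenvalues $-1$. Its Hessian is interior to $\mathscr S_\kappa$. Add disjoint bumps of width $h=n^{-1/(d+4)}$, height $c_\kappa h^2$ and arbitrary signs. Assouad's lemma [17, Chapter 2] gives the result.

For (ii), start from a quadratic with diagonal Hessian having $p$ entries $1$, $q$ entries $-1$ and the rest zero. Take a fixed cell $(Q_0,1)$ in $B_1$ of side at most one. Give each cell the amplitude $a=tr^{2-\beta}$.

Apply Lemma 3.1 repeatedly. After each application, subdivide the new cells dyadically, as little as possible, so that $a\le1$. Stop in a cell when its side is at most $h=n^{-1/(2\beta+d)}$. This takes at most $J=\lceil\log_2(1/h)\rceil$ generations, and the final sides lie in $[c_\kappa h,h]$.

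Follow a random line of descent, choosing among the children in proportion to volume. Before subdivision,
$$\mathrm E\log(a/a')\le(2-\beta)(\tfrac12\log G+C)-\log G\le-1,$$
provided that $G=G(d,\beta)$ is large. Since $|\log(a/a')|\le C_\kappa$, there is $\gamma\in(0,1)$, independent of $n$, with $\mathrm E(a/a')^\gamma\le1$.

A cell that is subdivided ends with $a'>1/4$. Thus $\mathrm E\,a'^{-\gamma}\le a^{-\gamma}+4$ at every step. By Markov's inequality, the final amplitude exceeds $a_*=(C_\kappa J)^{-1/\gamma}$ with probability at least $1/2$. With $\theta=C_G\kappa^{-\nu}$, the corresponding cells have total volume at least
$$\tfrac12(1-\theta)^J|Q_0|\ge ch^{3\theta}.$$

In each of these cells add a bump of height $ca_*r^\beta$ and arbitrary sign. Its Hessian is at most $t/8$ for small $c$, so the Hessian of the sum remains in $\mathscr S_\kappa$.

Group the perturbations according to the dyadic size $2^{-i}$ of their cells. Within one generation, or between unrelated cells, supports are disjoint, and sides at least halve along a line of descent. The sum of group $i$ is therefore bounded by $C_\kappa2^{-i\beta}$, and its Hessian by $C_\kappa2^{i(2-\beta)}$. On a ball of radius $\lambda$, the total differs from an affine function by at most
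$$C_\kappa\sum_i\min\{2^{-i\beta},\lambda^22^{i(2-\beta)}\}\le C_\kappa\lambda^\beta.$$
After multiplication by $c_\kappa$, all our functions belong to $\mathscr M$.

Changing one sign changes the law of the sample by a Kullback divergence $O(nh^{2\beta+d})=O(1)$. Assouad's lemma gives
$$R_n\ge c_\kappa a_*^2h^{2\beta+3\theta}\ge c_\kappa h^{2\beta+4\theta}.\qquad∎$$

### *A Supersolution with Large Curvature*

*Proof of Lemma 3.2.* For a large constant $L_*=L_*(d)$, choose $L_0<\dots<L_{\bar\jmath}=\kappa$ with $L_{j+1}=L_j^{3/2}$ and $L_*\le L_0\le L_*^{3/2}$.

In this proof a cell is an axis-parallel cube of side $r$, with a number $M>0$ and a type.

- Type $*$ means that $w_{kk}\le-M$ on the cube for all $k$.
- Type $j$ means that $w_{ii}\le-M$ for one fixed $i$, and $w_{kk}\le L_jM$ for all $k$.

Start with $w=-|x|^2/2$ and the unit cube, of type $*$ with $M=1$. We describe two moves for $M=1$; they are applied after rescaling.

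*Move from type $j<\bar\jmath$, on $[0,1]^d$.* Write $L=L_j$. Take a smooth $1$-periodic $\omega$ with mean one and $0\le\omega\le(L^{-1/2}+6/L)^{-1}$, supported in an interval of length $L^{-1/2}+8/L$ in each period. Its first two derivatives can be bounded by $L^C$.

Let $\vartheta\ge0$ be periodic, with $\vartheta''=(L+2L^{1/2})(\omega-1)$ and $\vartheta,|\vartheta'|\le CL$. Then $\vartheta''\le L^{3/2}-2L$. Add
$$\chi(x)\lambda^{-2}\sum_{k\ne i}\vartheta(\lambda x_k),\qquad\lambda=\lceil L^{d+3}\rceil,$$
where the cutoff $\chi$ equals one outside the boundary layer of width $L^{-d}$. Derivatives of $\chi$ contribute at most $L^{-3/2}$ to the Hessian.

Divide into cubes of side $(\lambda\lceil L\rceil)^{-1}$. Say that a cube descends in direction $k\neq i$ if $\chi=1$ and $\omega(\lambda x_k)=0$ on it; then $w_{kk}\le-L^{1/2}$. There are three outcomes.

- If it descends in every $k\ne i$, it has type $*$, with $M'=1-L^{-3/2}$.
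- If it descends in some but not all, it has type $j$, with $M'=L^{1/2}$. The volume fraction is at most $CL^{-1/2}$.
- If it descends in none, it has type $j+1$, with $M'=1-L^{-3/2}$. The fraction is at most $L^{-(d-1)/2}(1+CL^{-1/2})$.

*Move from type $*$, on $[-1,1]^d$.* Put $N=L_0^{1/3}$ and
$$Y(x)=\frac{e^{N-\sqrt N}}{\sum_k\cosh(Nx_k)},\qquad\varphi=(d+1-|x|^2)Y.$$
Then $|D^i\varphi|\le CN^iY$ for $i\le4$. Let $|x_k|$ be the smallest coordinate in absolute value, and put $y=\cosh(Nx_k)/\sum_l\cosh(Nx_l)\le1/3$. Differentiation gives
$$\varphi_{kk}\le Y\{-2+4Ny+N^2(2y^2-y)\}\le-2Y.$$

Add $\varphi$, cut off within distance $1/(2\sqrt N)$ of the boundary. There $Y\le2e^{-\sqrt N/2}$, so the cutoff changes the Hessian by at most $1/2$.

Divide into cubes of side of order $N^{-4}$. Each has type $0$, with $M'=\frac12+Y(\text{center})$. Except on a fraction $CL_0^{-1/6}$, we have $M'\ge e^{\sqrt N}/d$.

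*Iteration.* Put $a=Mr^2$. Both moves give $a'/a\ge L^{-C_1}$, where $L=L_0$ in the second move and $C_1$ does not depend on $L_*$. Set $\gamma=1/(24C_1)$. For type $*$, let $U=0$ and $V=a^{-\gamma}$. For type $j$, let
$$U=U_j=(L_j/\kappa)^{d-1}(1+L_j^{-1/4}),\qquad V=a^{-\gamma}L_j^{1/12}.$$

Let $\mathrm E$ denote the volume average over children. In the two moves, $\mathrm EV'/V$ is at most, respectively,
$$L^{1/24}\{2L^{-1+1/24}+CL^{-1/2}+L^{-1/12}\},\qquad L_0^{1/8}\{CL_0^{-1/6}+(e^{\sqrt N}/d)^{-\gamma}\}.$$
Both are at most $1/2$ for large $L_*$. Subdivide any child with $a'>1$ until $1/4<a'\le1$. Then $\mathrm EV'\le V/2+\kappa$.

In the first move,
$$\mathrm EU'\le(L/\kappa)^{d-1}(1+L^{-3/8}+CL^{-1/2})\le U.$$
In the second, $U'=U_0\le C\kappa^{1-d}$.

Put $f=1-U-V\kappa^{-d-1}$, and call a cell active if $f>0$. Make moves only in active cells, for $J$ generations. An active cell has type different from $\bar\jmath$, and hence $U\le1/2$. With $\theta=U_0+\kappa^{-d}$,
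$$\mathrm Ef'\ge f-\theta+\tfrac12V\kappa^{-d-1}\ge(1-2\theta)f,$$
because $f+V\kappa^{-d-1}\ge1/2$. The active cells of generation $J$ therefore have total volume at least $(1-2\theta)^J/2$.

Active cells and their children satisfy $\kappa^{-C}\le a\le1$. Sides at least halve in each generation, which gives the bound on $|E|$.

A move in a cell of side $r$ adds a nonnegative function whose derivatives of order $0\le i\le4$ are at most $\kappa^Cr^{-i}$. Sum these bounds along the chain of cells containing a point. For $i\ge1$ the sum is geometric, and the last cell has $r^{-2}\le\kappa^CM\le\kappa^C\mu$. This proves the remaining assertions. ∎

### *Two Disjoint Networks*

*Proof of Lemma 3.3.* Take $w$ from Lemma 3.2. Choose $\eta$ and $\delta$ to be sufficiently large negative powers of $\kappa$, and put
$$g=e^{-\eta w},\qquad\ell=\delta\Big\{\sum_k(w_{kk})_-^4\Big\}^{-1/8}.$$
Then $c\delta\mu^{-1/2}\le\ell\le\delta\mu^{-1/2}$, and $\ell\le2^{-J-1}$ on $E$. The derivative bounds of Lemma 3.2 give
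$$\ell+|\nabla\ell|+\ell|D^2\ell|\le\kappa^{-3},\qquad\ell|\nabla g|+\ell^2|D^2g|\le\kappa^{-3}g,\qquad2b\le g\le C,\tag{4.2}$$
the last two on $B_{3R}$. They also show that a direction $i$ minimizing $w_{ii}(y)$ satisfies $w_{ii}\le-\mu/2$ within distance $2\kappa\ell(y)$ of $y$. Finally,
$$(-g)_{kk}\le\eta g\,w_{kk}.\tag{4.3}$$

*Step 1: the balls.* Let $r_j=3^{-j}$, $Z_j^-=r_j\mathbb Z$ and $Z_j^+=r_j(\mathbb Z+\frac12)$. Both sequences of sets increase with $j$.

Call $z$ generic if all its coordinates are at distance at least $\ell(z)/200$ from $Z_j^-\cup Z_j^+$ whenever $\ell(z)\le12r_j$. Every $x$ has a generic point within distance $\sqrt d\,\ell(x)$. Indeed, choose $j$ with $\ell(x)/40<r_j\le3\ell(x)/40$, and take the nearest point of $(\frac14+r_j\mathbb Z)^d$.

By Vitali's covering lemma, there are finitely many generic points $z$ near $E$ such that the balls of radii $10\sqrt d\,\ell(z)$ about them are disjoint and have total volume at least $c|E|$. Put $\rho=10^{-4}$, and let $B^z$ be the ball of radius $\rho\ell(z)$ about $z$.

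*Step 2: the networks.* For each sign, the lattice $(Z_j^\pm)^d$ defines vertices, closed cubes and axis-parallel lines of level $j$. The network $\Gamma^\pm$ has two parts.

- For each $j\ge1$ and each level-$(j-1)$ cube on which $\inf\ell\le10r_j$, include the portions of level-$j$ lines in that cube. This is the base network.
- For each $z$ with $\sigma_z=\pm1$, take the largest $j$ with $\ell(z)\le6r_j$ and the level-$j$ cube containing $z$. In it, include the product grid whose $k$th coordinate values are $z_k$ and the two endpoints of the $k$th side.

Only finitely many levels occur, since $\ell$ is bounded below.

The two networks are separated:
$$|y-y'|\ge\ell(y)/300\qquad(y\in\Gamma^-,\ y'\in\Gamma^+).\tag{4.4}$$
To see this, suppose $|y-y'|\le\ell(y)$, and let $j$ be largest with $\ell(y)\le11r_j$. All lattice coordinates used near $y$ have level at most $j$. At most one of the two points lies on an added grid. Each point has $d-1$ coordinates fixed by its line. Since $2(d-1)>d$, some coordinate is fixed for both. Its two values differ by at least $r_j/2$ or $\ell(z)/200$, which proves (4.4).

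Now fix one sign and omit it from the notation. For $y\in\Gamma$, let $j(y)$ be largest with $\ell(y)\le4r_{j(y)}$. Call $y$ a *junction* if it is a vertex of that level. We need two facts.

(N.1) At a junction $y$, all $d$ axis-parallel segments of half-length $2\kappa\ell(y)$ centered at $y$ lie in $\Gamma$.

(N.2) Every other $y\in\Gamma$ is interior to a segment of $\Gamma$ in a direction $i$ with $y_i\notin Z_{j(y)}$.

The first follows from (4.2). The second is clear on base lines of level at most $j(y)$.

Base lines through $y$ have level at most $j(y)+1$. So any other point lies on a product grid inside a cube of level at least $j(y)$. Vertices of such a cube belong to the base network, and for a base grid they are junctions. We may thus assume that $y$ is not a vertex of the cube. If the running coordinate of its grid line is interior to the side, use that line. Otherwise $y$ is a node of the grid, and we use any coordinate that is interior. This proves (N.2).

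*Step 3: a function that is small only near $\Gamma$.* Let $\vartheta_j(t)=s(1-s)$, where $s\in[0,1)$ is the relative position of $t$ between consecutive points of $Z_j$. Take $\chi\in C_c^\infty((1/2,4))$ with $0\le\chi\le1$ and $\chi=1$ on $[1,3]$. Put
$$W(y)=1+\sum_j\chi(\ell(y)/r_j)\sum_k\vartheta_j(y_k).$$
Then $1\le W\le C$, and the local Lipschitz constant of $W$ is at most $C/\ell$. Along the segment in (N.2), $W$ is $C^2$ near $y$, and (4.2) gives $W_{ii}\le-\ell^{-2}$.

For a large constant $A=A(d)$, define
$$\Psi(s)=As+\sqrt\kappa\,(s-4\rho^2)_+^3,\qquad F(x,y)=W(y)\exp\Psi\Big(\frac{|x-y|^2}{\ell(y)^2}\Big),$$
and $F(x)=\min_{y\in\Gamma}F(x,y)$. There is always a point of $\Gamma$ within $C\ell(x)$ of $x$. Hence a minimizer $y$ has $s=|x-y|^2/\ell(y)^2\le C$, uniformly in $A\ge1$. In particular, $1\le F\le C_\kappa$, and $F$ is locally semiconcave.

Suppose that a minimizer $y$ at $x^0$ is not a junction. With $i$ as in (N.2), the function
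$$\varphi(x)=F\big(x,\,y+(x_i-x_i^0)e_i\big)$$
touches $F$ from above at $x^0$. The difference between its two arguments does not depend on $x_i$. By (4.2), at $x^0$,
$$\varphi_{ii}\le-c\varphi/\ell^2,\qquad|\nabla\varphi|\le C\sqrt\kappa\,\varphi/\ell,\qquad\varphi_{kk}\le C\kappa\varphi/\ell^2.\tag{4.5}$$

Suppose instead that a minimizer $y$ at $x$ is a junction. By (N.1), we may move it toward $x$ along the coordinate in which they differ most. If $s>0$, the one-sided derivative of $\log F(x,y)$ is at most $(C-A\sqrt{s/d})/\ell$. Minimality forces $|x-y|\le\rho\ell(y)/2$, once $A$ is large.

To treat these points, attach a cylinder to each junction $y$. Choose $i$ minimizing $w_{ii}(y)$, and let $x_\perp$ denote the other coordinates. On the cylinder $|x_\perp-y_\perp|\le\rho\ell(y)$, $|x_i-y_i|\le\kappa\ell(y)$, put
$$P_y(x)=C_2\Big\{\zeta\Big(\frac{|x_\perp-y_\perp|}{\ell(y)}\Big)+\frac{(x_i-y_i)^2}{\kappa^2\ell(y)^2}\Big\}.$$
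Here $\zeta\ge0$ is smooth, vanishes on $[0,\rho/2]$, and has $\zeta(\rho)=1$. Such elongated pieces resemble the blocks proposed in [11, Remark 2.2].

The axis of the cylinder lies in $\Gamma$, so $F\le C$ on the cylinder. Choose $C_2=C_2(d)$ so that $P_y>F$ on its boundary. Let $\Phi(x)$ be the minimum of $F(x)$ and of the $P_y(x)$ whose cylinders contain $x$. Then $\Phi$ is nonnegative and locally semiconcave.

If a junction $y$ minimizes $F(x,\cdot)$, then $P_y(x)\le C_2\kappa^{-2}<1\le F(x)$. Consequently, at every point $\Phi$ is touched from above either by a function satisfying (4.5) or by some $P_y$.

*Step 4: the barriers.* Put $\alpha=C_3\eta\kappa\delta^2$, with $C_3=C_3(d)$ large, and
$$\overline u=g(\alpha\Phi^--1),\qquad\underline u=-g(\alpha\Phi^+-1).$$
They are bounded by $C_\kappa$ and have the required semiconcavity. We check the supersolution property on the touching functions.

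For $\varphi\ge1$ as in (4.5), equation (4.3) gives $(-g)_{kk}\le\alpha g/(C_3\ell^2)$. By (4.2), the second derivative of $g(\alpha\varphi-1)$ in direction $i$ is at most $-c\alpha g\varphi/\ell^2$. In the other directions it is at most $C\kappa\alpha g\varphi/\ell^2$.

For $P_y$, use $\alpha/\ell^2\le C\eta\kappa\mu$. The second derivative of $g(\alpha P_y-1)$ in direction $i$ is at most
$$-\tfrac12\eta g\mu+C\kappa^{-2}\alpha g/\ell^2\le-\tfrac14\eta g\mu.$$
In the other directions it is at most $C\kappa\eta g\mu$. Semiconcave functions are twice differentiable almost everywhere, so (i) follows.

By (4.4), for each $x$ at least one network has no point $y$ with $|x-y|\le3\rho\ell(y)$. For that network, $x$ lies in no cylinder, and $\Phi(x)\ge e^{c\sqrt\kappa}$. This exceeds $2/\alpha$ for large $\kappa$, because $\alpha\ge\kappa^{-C}$. Hence $\underline u<\overline u$.

Finally, $z$ lies on the network of sign $\sigma_z$. For that network $\alpha\Phi\le C\alpha\le1/2$ on $B^z$. Since $g\ge2b$, this proves (ii). ∎

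### *Other Proofs of Lemmas and Theorems*

*Proof of Lemma 3.4.* At almost every point, put $\overline a_i=dL$ for an index minimizing $\overline u_{ii}$, and $\overline a_k=1$ for the others. Then $\sum\overline a_k\overline u_{kk}\le0$. Define $\underline a$ in the same way from $-\underline u$. Mollify all four objects, and mark the results with a star.

Choose a smooth convex combination $a(x,t)$ of $\overline a^*(x)$ and $\underline a^*(x)$. It is to equal the first when $t\ge\overline u^*(x)$ and the second when $t\le\underline u^*(x)$. We solve
$$\sum_ka_k(x,u)u_{kk}=0,\qquad u=(\overline u^*+\underline u^*)/2\ \text{ on the boundary}.$$

For continuous $v$, the linear problem with coefficients $a(x,v(x))$ has a unique solution in $W^{2,d+1}$ [6, Theorem 9.15]. These solutions are bounded in a Hölder space on the closed ball, uniformly in $v$ [6, Corollary 9.29]. They depend continuously on $v$ by the Aleksandrov maximum principle [6, Theorem 9.1]. Schauder's theorem gives a fixed point $u$, which is smooth inside by interior regularity.

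On $\{u>\overline u^*\}$ the coefficients are $\overline a^*$. The same maximum principle gives
$$\sup(u-\overline u^*)\le C(d,L,\text{radius})\,\Big\|\Big(\sum_k\overline a_k^*\,\overline u^*_{kk}\Big)_+\Big\|_{L^d}.$$
The integrand is uniformly bounded by semiconcavity. It tends to zero almost everywhere as the mollification scale tends to zero. The bound from below is symmetric. ∎

*Proof of Theorem 3.2.* The upper bound is Theorem 2.1.

For the lower bound, apply Lemma 3.3 with $\kappa/C$ in place of $\kappa$ and $J=\lceil\log_2(n+1)\rceil$. Then apply Lemma 3.4 on $B_{2R}$ with $e=b/2$. Rescale the variables by $R$ and the functions by $c_\kappa$.

We obtain disjoint balls $B^z\subset B_1$, with volumes $v_z\le Cn^{-d}$ and total volume $V\ge cn^{-C\kappa^{1-d}}$. For every sign vector $\sigma$ we obtain a smooth $m_\sigma\in\mathscr M$, solving a diagonal equation, with
$$\sigma_zm_\sigma\ge b_n:=c_\kappa n^{-C\kappa^{-d}}\qquad\text{on }B^z.$$

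Let $\sigma$ be uniformly distributed. Given an estimator, let $\hat\sigma_z$ be its majority sign on $B^z$. Its loss is at least $b_n^2\Delta/2$, where $\Delta=\sum v_z1\{\hat\sigma_z\ne\sigma_z\}$.

If the data were independent of $\sigma$, Hoeffding's inequality would give $\mathrm P(\Delta\le V/4)\le\exp(-cVn^d)$. The mutual information between $\sigma$ and the data is at most $n/2$, since $|m_\sigma|\le1$. Applying the data processing inequality to the event $\{\Delta\le V/4\}$ gives
$$\mathrm P(\Delta\le V/4)\le\frac{n/2+\log2}{cVn^d}\le\frac12$$
for large $n$. Hence $R_n\ge b_n^2V/16$. Smaller $n$ are covered by adjusting $c_\kappa$. ∎

*Proof of Corollary 3.1.* Let $|u|\le1$. Lemma 2.2 applies with $p=q=1$ and $d\kappa$ in place of $\kappa$. Outside its exceptional set, $|u(x+y)-u(x)|\le C_\kappa t|y|$ for $|y|\le1/4$. Taking $t=|y|^{-1/2}$, for small $y$, gives
$$\int_{B_1}|u(x+y)-u(x)|\,dx\le C_\kappa|y|^{\varepsilon/2}.$$
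This proves the estimate for $s<\varepsilon/2$.

Conversely, suppose that the estimate holds for some $s\in(0,1)$. Average the responses over $B_1\cap\{|X_i-x|\le h\}$, and truncate to $[-1,1]$. On the family in the preceding proof, this estimator has risk $O(h^s+(nh^d)^{-1})$. For $h=n^{-1/(d+1)}$ the risk is $O(n^{-s/(d+1)})$. The lower bound just proved forces $s\le C\kappa^{1-d}$. ∎
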